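\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{problem}{Problem}
\newtheorem{question}{Question}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ue}{\mathbf{e}}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Solving Independent Constraint Systems in Polynomial Time,\\ with an Optimal Bound for Fitted Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rigidity theory certifies that a system of geometric constraints has solutions, but the general methods for producing one take exponential time. We show that, in bounded degree, all but a vanishing fraction of the constraints can be satisfied in polynomial time.

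Given $M$ algebraically independent polynomials of degree at most $\delta$, arbitrary target values and an integer $K\ge2$, our randomized algorithm finds a complex point at which all but $M\log\delta/\log K$ of the polynomials are within $\varepsilon$ of their targets. Its running time is polynomial in the input size, $\delta$, $K$ and $\log(1/\varepsilon)$. It solves all of the equations when a certain ratio of degrees is at most $K$. Nothing is assumed about conditioning, decomposability or solutions at infinity.

For Fitted Dictionary Learning in fixed dimension, on any independent hypergraph, the algorithm fits all but $O(m/\log m)$ of the $m$ data points in polynomial time. This order is optimal. In dimension four there are minimally rigid instances on which every dictionary of polynomial bit length misses $\Omega(m/\log m)$ points.
\end{abstract}

\section{Introduction}

A \emph{dictionary} for data points $x_1,\ldots,x_m$ in $d$-space is a list of $n$ vectors, called \emph{atoms}, such that each data point is a linear combination of $s<d$ atoms. Sitharam, Tarifi and Wang \cite{STW} observed that, once we prescribe which atoms serve which data point, finding the atoms is a geometric constraint problem: each of $m$ subspaces must pass through a fixed pin.

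\begin{problem}[Fitted Dictionary Learning]\label{prob:fit}
The input is a $d\times m$ matrix $X=[x_1\ldots x_m]$ and an $s$-uniform multi-hypergraph $H$ on $n$ vertices, with one hyperedge for each data point. Find a $d\times n$ matrix $D$ and an $n\times m$ matrix $\Theta$ such that $D\Theta=X$ and the $j$th column of $\Theta$ is supported on the $j$th hyperedge.
\end{problem}

The paper \cite{STW} studies which hypergraphs admit a solution for generic $X$. As is usual in rigidity theory, the solution whose existence is asserted may be complex, and we work over $\C$ throughout. The algorithm given there chooses its own hypergraph so that the equations split into systems of bounded size. For a prescribed hypergraph, no efficient algorithm is given.

The same gap between existence and construction appears for bar-joint frameworks and for low-rank matrix completion. In all three cases, generic solvability means that the constraint polynomials are algebraically independent. We therefore treat the following general problem.

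\begin{problem}[Solving Independent Equations]\label{prob:ind}
The input consists of algebraically independent polynomials $f_1,\ldots,f_M\in\Z[z_1,\ldots,z_N]$, a target $y\in\Q(i)^M$ and an accuracy $\varepsilon\in(0,1)$. Find $z\in\Q(i)^N$ such that $|f_e(z)-y_e|\le\varepsilon$ for as many $e$ as possible.
\end{problem}

The image of $f=(f_1,\ldots,f_M)$ is dense in $\C^M$, so some point satisfies all $M$ inequalities. Accuracy is measured in the backward sense: the output is an exact solution for slightly perturbed targets.

\subsection{Review: Combinatorial, Symbolic and Numerical Approaches to Solving}

Geometric constraint solvers first decompose a system into rigid subsystems \cite{HLS}, and this is the route proposed for Problem~\ref{prob:fit} in \cite{STW2}. The indecomposable pieces can be arbitrarily large and need not be solvable by radicals \cite{OP}. They are passed to a general solver. Elimination methods such as \cite{GLS} then take time polynomial in the degrees of the solution varieties, and these degrees are typically exponential.

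Homotopy continuation can find one solution without listing the others. The resolution of Smale's 17th problem by Beltr\'an and Pardo, B\"urgisser and Cucker, and Lairez \cite{BP,BC,Lai} shows that this takes polynomial time on average for dense Gaussian systems. B\"urgisser, Cucker and Lairez \cite{BCL} extend the analysis to structured systems in which each equation undergoes an independent random unitary change of variables. These are the closest earlier results that we know.

They do not apply to constraint systems, where the polynomials are fixed and only the targets vary. Such systems usually have large components of solutions at infinity. Perturbing all coefficients turns those components into spurious solutions, which can outnumber the true ones by an exponential factor.

On the negative side, dictionary learning with unknown supports is NP-hard \cite{Til}. Aldi, Gharibian and Rudolph \cite{AGR} propose polynomial systems with guaranteed solutions as a source of hard total search problems.

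\section{Contributions}

\textbf{Contribution to geometric constraint solving}:
\begin{itemize}
\item The \emph{main result} (Theorem~\ref{thm:main}) is a worst-case algorithm for Problem~\ref{prob:ind}. In bounded degree it solves all but $O(M/\log M)$ equations in polynomial time. We are not aware of an earlier subexponential algorithm that solves a $1-o(1)$ fraction of the equations of every independent system.
\item Only equations of large \emph{stiffness}, a ratio of two degrees, can be left unsolved. A system of polynomial stiffness is solved completely, however many solutions it has.
\item The theorem applies to independent bar-joint frameworks in every dimension and to independent matrix completion patterns in every rank (Corollary~\ref{cor:other}).
\end{itemize}

\noindent\textbf{Contribution to machine learning}:
\begin{itemize}
\item For every independent hypergraph and every data set in fixed dimension, all but $O(m/\log m)$ data points can be fitted in polynomial time (Corollary~\ref{cor:dict}).
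\item A matching lower bound (Theorem~\ref{thm:lower}) shows that this order cannot be improved. In particular, a solution of Problem~\ref{prob:fit} can need exponentially many bits, even for a minimally rigid hypergraph and constant accuracy.
\end{itemize}

\section{Classification of solving guarantees and origins of the method}

Table~\ref{tab:class} compares the available guarantees for equations of bounded degree.

\begin{table}[htb]
\centering\footnotesize
\begin{tabular}{|p{0.2\textwidth}|p{0.28\textwidth}|p{0.17\textwidth}|p{0.2\textwidth}|}
\hline
Approach & Input & Equations solved & Time\\ \hline
Decomposition and elimination \cite{HLS,GLS} & Independent system, generic target & All & Exponential in the largest piece\\ \hline
Algorithm of \cite{STW} & Random data, fixed $d$, hypergraph chosen by the algorithm & All & Linear\\ \hline
Continuation \cite{BP,BC,Lai,BCL} & Random homogeneous system & All & Polynomial on average\\ \hline
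Theorem~\ref{thm:main}(a) & Independent system, any target & All but $O(M/\log M)$ & Polynomial\\ \hline
Theorem~\ref{thm:main}(b) & The same, with polynomial stiffness & All & Polynomial\\ \hline
\end{tabular}
\caption{Classification of guarantees}
\label{tab:class}
\end{table}

Several ingredients of our method are classical. We follow the preimage of a line in the target space, as in the global Newton method of Hirsch and Smale \cite{HS}. Steps of high order, with length governed by a radius of convergence, appear in \cite{SS,TVV}. Our path is Muller's walk on spheres \cite{Mul}, and its analysis is in the spirit of the probabilistic approach to Nevanlinna theory \cite{Car}. Lemma~\ref{lem:degree}(ii) is a reverse Khovanskii--Teissier inequality \cite{LX}. Lemma~\ref{lem:height} adapts to random points the comparison of heights by an auxiliary polynomial, as carried out for plane curves by Habegger \cite{Hab}.

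\section{Main Result: A Polynomial Time Solver for Independent Systems}

\subsection{Algebraic Representation, Independence and Stiffness}

Logarithms have base $2$, $\log^+x=\max(0,\log x)$, and $\|\cdot\|$ is the maximum norm. The polynomials $f_e$ are given as lists of monomials and have degree at most $\delta$. The \emph{length} of a polynomial is the sum of the absolute values of its coefficients. Fix an integer $b\ge1$ such that $N$ and the lengths of all $f_e$ are at most $2^b$. The \emph{size} $\sigma$ of an instance is its bit length plus $N+\delta+b+\log(1/\varepsilon)$.

Algebraic independence is equivalent to the Jacobian having rank $M$ at a generic point, so it can be tested in randomized polynomial time.

\begin{definition}
For $S\subseteq[M]$, let $\Delta(S)$ be the number of points of $\C^N$ that satisfy $f_e=c_e$ for all $e\in S$ together with $N-|S|$ affine linear equations, where the $c_e$ and the linear equations are generic. The \emph{stiffness} of $e\in S$ is
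\[
\rho_e(S)=\Delta(S-e)/\Delta(S).
\]
The set $S$ is \emph{$R$-good} if $\rho_e(S)\le R$ for all $e\in S$.
\end{definition}

Thus $\Delta(S)\ge1$ is the degree of the generic solution variety of the subsystem $S$, and $\Delta(\emptyset)=1$. When $M=N$, releasing constraint $e$ creates a mechanism with one degree of freedom. Then $\rho_e([M])$ is the degree of its configuration curve divided by the number of solutions of the rigid system.

\begin{example}
Let $f_1=z_1$ and $f_e=z_e-z_{e-1}^2$ for $2\le e\le M=N$. There is one solution for each target, and releasing $f_1$ gives a curve of degree $2^{M-1}$. So $\rho_1([M])=2^{M-1}$. For $y=(2,0,\ldots,0)$ the solution is doubly exponentially large.
\end{example}

In Problem~\ref{prob:fit} the unknowns are the $nd$ entries of $D$ and the $ms$ permitted entries of $\Theta$. We call $H$ \emph{independent} in dimension $d$ if the $md$ entries of $D\Theta$ are algebraically independent, that is, if generic data have a dictionary fitted to $H$. It is \emph{minimally rigid} if in addition $(d-s)m=(d-1)n$.

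We use this algebraic definition and not the counting condition of \cite{STW}. The counts alone do not imply independence, since a set of $k<d$ vertices cannot carry more than $k$ generic pins \cite{STW2}.

\subsection{Statement of results}

\begin{theorem}[Main Theorem]\label{thm:main}
There is a randomized algorithm which, given an instance of Problem~\ref{prob:ind} and an integer $K\ge2$, uses $\poly(\sigma,K)$ bit operations and with probability at least $3/4$ outputs a set $S\subseteq[M]$ and a point $z\in\Q(i)^N$ such that
\[
|f_e(z)-y_e|\le\varepsilon\qquad\text{for all }e\in S,
\]
and
\begin{itemize}
\item[(a)] $\displaystyle M-|S|\le\frac{\log\Delta(S)}{\log K}\le\frac{M\log\delta}{\log K}$;
\item[(b)] $S$ contains every $e$ with $\rho_e([M])\le K$.
\end{itemize}
The set $S$ is chosen without looking at $y$.
\end{theorem}

\begin{corollary}[Other constraint systems]\label{cor:other}
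Each of the following can be done to accuracy $\varepsilon$, in randomized time polynomial in the size and $K$.
\begin{itemize}
\item[(i)] Given a graph $(V,E)$ that is independent in the generic $d$-dimensional rigidity matroid, and any squared edge lengths, find a placement in $\C^d$ that realizes all but $|E|/\log K$ of them.
\item[(ii)] Given $M$ matrix entries whose positions are independent in the rank-$r$ completion matroid, find a complex matrix of rank at most $r$ that matches all but $M/\log K$ of them.
\item[(iii)] Given any polynomials of degree at most $\delta$ and of transcendence degree $r$, and any targets, solve at least $r(1-\log\delta/\log K)$ of the equations. For generic targets no $r+1$ of the equations have a common solution.
\end{itemize}
\end{corollary}

\begin{corollary}[Fitted Dictionary Learning]\label{cor:dict}
Let $H$ be independent in dimension $d$, and let $X\in\Q(i)^{d\times m}$ be arbitrary. In randomized time polynomial in the size and $K$ one can find complex matrices $D$ and $\Theta$, with $\Theta$ supported on $H$, such that at most
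\[
\frac{ms\log(3d+3)}{\log K}
\]
entries of $D\Theta-X$ exceed $\varepsilon$ in absolute value. For fixed $d$ and $K=m$, all but $O(m/\log m)$ data points are fitted.
\end{corollary}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $d=4$ and $s=3$. There is an absolute constant $\varepsilon_0>0$ with the following property. For all integers $K\ge2$ and $\ell\ge1$, there are a minimally rigid hypergraph with $m=\Theta(\ell\log K)$ hyperedges and a matrix $X\in\{0,1\}^{4\times m}$ such that every dictionary over $\Q(i)$ with at most $K$ bits per atom leaves at least $\ell$ data points at distance more than $\varepsilon_0$ from their prescribed subspaces.
\end{theorem}

So an algorithm that writes its dictionary in binary in time $K$ must miss $\Omega(m/\log K)$ points in the worst case. This bound needs no complexity assumption.

\section{Proof of Results}

The proof of Theorem~\ref{thm:main} has four parts.
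\begin{itemize}
\item Deleting equations cannot increase the stiffness of the remaining ones by much (Lemma~\ref{lem:degree}).
\item At suitable random points, the expected logarithmic size of the unknowns is bounded by that of the constraint values, weighted by stiffness (Lemmas~\ref{lem:height} and~\ref{lem:two}). This prevents escape to infinity.
\item A random walk along a solution curve produces such points. Unless it escapes, it approaches the target in polynomially many steps with constant probability (Lemma~\ref{lem:walk}).
\item The same walk measures stiffness (Lemma~\ref{lem:test}). A local search then finds a large good set $S$, which we solve.
\end{itemize}

\subsection{Required Degree Inequalities}

We use Siu's criterion \cite[Theorem 2.2.15]{Laz}: if $E$ and $F$ are nef $\Q$-divisors on an irreducible projective variety of dimension $N$ and $E^N>N\,E^{N-1}\cdot F$, then $E-F$ is big. A big divisor has nonnegative intersection with any product of $N-1$ nef divisors.

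\begin{lemma}\label{lem:degree}
(i) If $e\notin S$, then $\Delta(S+e)\le\delta\,\Delta(S)$.

(ii) If $e\in T\subseteq S$, then $\rho_e(T)\le N\rho_e(S)$.
\end{lemma}

\begin{proof}
(i) The equations in $S$ and $N-|S|-1$ generic linear equations define a curve of degree $\Delta(S)$. Apply B\'ezout's inequality to this curve and $f_e$.

(ii) Let $Z$ be the closure of the graph of $f$ in $\PP^N\times(\PP^1)^M$. Let $B$ and $F_1,\ldots,F_M$ be the pullbacks to $Z$ of the hyperplane classes of the factors. These classes are nef, and $F_l^2=0$. By Kleiman's transversality theorem, $N$ general hyperplanes from the factors meet $Z$ transversally and only inside the graph. Hence
\[
\Delta(S)=B^{N-|S|}\prod_{l\in S}F_l .
\]
Put $E=B+a\sum_{l\in T-e}F_l$ for a positive integer $a$, and put $r=N-|T|+1\le N$. As $a\to\infty$,
\[
E^N\sim a^{|T|-1}\frac{N!}{r!}\,\Delta(T-e),\qquad
E^{N-1}\cdot F_e\sim a^{|T|-1}\frac{(N-1)!}{(r-1)!}\,\Delta(T).
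\]
For each positive rational $c<\rho_e(T)/r$, Siu's criterion therefore shows that $E-cF_e$ is big when $a$ is large. Intersect it with $B^{N-|S|}\prod_{l\in S-e}F_l$. The terms involving $a$ vanish because $T\subseteq S$, and we get $\Delta(S-e)-c\,\Delta(S)\ge0$. Thus $\rho_e(S)\ge\rho_e(T)/r$.
\end{proof}

\subsection{Genericity and Heights of Random Points}

The following property takes the place of genericity. It is an analogue of the product formula for algebraic integers.

\begin{definition}
A bounded random point $w\in\C^\nu$ is \emph{admissible} if $\E\log|Q(w)|\ge0$ for every nonzero polynomial $Q$ with integer coefficients. The \emph{height} of a polynomial $h$ at $w$ is $\hgt h=\E\log^+|h(w)|$.
\end{definition}

A uniform point on the unit torus $|w_1|=\cdots=|w_\nu|=1$ is admissible, because the Mahler measure of a nonzero integer polynomial is at least $1$ \cite[Section 1.6]{BG}.

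We also use Siegel's lemma \cite[Lemma 2.9.1]{BG}: a system of $R$ homogeneous linear equations in $V>R$ unknowns, with integer coefficients bounded by $C\ge1$, has a nonzero integer solution bounded by $(VC)^{R/(V-R)}$.

For a tuple $g$ of $\nu$ polynomials in $\nu$ variables, let $\#g$ be the number of points in a generic fiber of $g$. It equals $[\C(w):\C(g)]$ if $g$ is algebraically independent, and $0$ otherwise.

\begin{lemma}\label{lem:height}
Let $g_1,\ldots,g_\nu,h$ be integer polynomials in $\nu$ variables, each of length at most $2^b$, and let $g=(g_1,\ldots,g_\nu)$ be algebraically independent. Let $g^{(i)}$ be $g$ with $g_i$ replaced by $h$. If $k_1,\ldots,k_\nu$ are positive rationals with $k_i\ge2\nu\,\#g^{(i)}/\#g$, then at every admissible point
\[
\hgt h\le 3b+\sum_i k_i\,(\hgt g_i+3b).
\]
\end{lemma}

\begin{proof}
The relations among $g$ and $h$ are generated by one irreducible polynomial $P(Y_1,\ldots,Y_\nu,u)$. Let $a\ge1$ be its degree in $u$ and $a_i$ its degree in $Y_i$. With $\mu=[\C(w):\C(g,h)]$ we have $\#g=\mu a$ and $\#g^{(i)}=\mu a_i$. Hence $\sum_i a_i/k_i\le a/2$.

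Take a large integer $q$ such that each $qk_i$ is an integer at least $a_i$, and put $\Pi=\prod_i(qk_i+1)$. Let $W_j$ be the space of polynomials of degree at most $qk_i$ in each $Y_i$ and of degree less than $j$ in $u$. Then $\dim W_j=j\Pi$. Consider the linear system
\begin{equation}\label{eq:siegel}
h^q\,Q(g,h)-Q'(g,h)=0,\qquad Q,Q'\in W_a,
\end{equation}
in $V=2a\Pi$ unknown coefficients. Its left side depends only on the class of $u^qQ-Q'\in W_{q+a}$ modulo $P$. The multiples of $P$ in $W_{q+a}$ form a space of dimension
\[
q\prod_i(qk_i+1-a_i)\ \ge\ q\Pi\Big(1-\sum_i\frac{a_i}{qk_i}\Big)\ \ge\ q\Pi-\frac{a\Pi}{2}.
\]
So the rank of \eqref{eq:siegel} is at most $3a\Pi/2=3V/4$. Its coefficients are integers bounded by $C=2^{b(q\sum k_i+q+a)}$. Siegel's lemma, applied to a maximal independent set of equations, gives a nonzero integer solution $(Q,Q')$ bounded by $(VC)^3$.

The polynomial $Q(g,h)$ is nonzero. Otherwise $P$ would divide both $Q$ and $Q'$, which have degree less than $a$ in $u$. By \eqref{eq:siegel}, at every point of $\C^\nu$,
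\begin{align*}
|Q(g,h)|\max(1,|h|)^q&=\max\big(|Q(g,h)|,|Q'(g,h)|\big)\\
&\le V^4C^3\max(1,|h|)^a\prod_i\max(1,|g_i|)^{qk_i}.
\end{align*}
Take logarithms and expectations. Admissibility gives
\[
(q-a)\hgt h\le4\log V+3\log C+q\sum_ik_i\hgt g_i .
\]
Divide by $q$ and let $q\to\infty$, noting that $\log V=O(\log q)$.
\end{proof}

To apply the lemma to a subsystem, we treat the coefficients of the generic linear equations as further variables. Let $\Lambda$ be an $N\times N$ matrix of variables. Put $w=(z,\Lambda)$, $\nu=N+N^2$ and $\lambda_k=(\Lambda z)_k$. Define the $\nu$-tuple
\[
g_S=\big((f_e)_{e\in S},\ \lambda_1,\ldots,\lambda_{N-|S|},\ \text{all entries of }\Lambda\big).
\]
Then $\#g_S=\Delta(S)\ge1$, so $g_S$ is algebraically independent.

\begin{lemma}\label{lem:two}
There is an integer $\Gamma=\poly(N,\delta,b)$ such that the following hold at every admissible point $(z,\Lambda)$ whose $\Lambda$-entries have modulus $1$. For every $S$,
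\begin{equation}\label{eq:A}
\E\log^+\|z\|\le\Gamma\Big(1+\sum_{l\in S}\rho_l(S)(1+\hgt f_l)+\sum_{k\le N-|S|}\hgt\lambda_k\Big),
\end{equation}
and for every $e\notin S$,
\begin{equation}\label{eq:B}
\hgt f_e\le\Gamma\Big(1+\sum_{l\in S}\rho_l(S)(1+\hgt f_l)+\frac1{\rho_e(S+e)}\sum_{k\le N-|S|}\hgt\lambda_k\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $h$ be a coordinate $z_j$ or the polynomial $f_e$. We bound the size of the generic fiber after one entry of $g_S$ is replaced by $h$.

If $f_l$ is replaced, the other equations define a curve of degree $\Delta(S-l)$. So the fiber has at most $\delta\Delta(S-l)$ points.

If $\lambda_k$ is replaced, the other equations define a curve of degree $\Delta(S)$. So the fiber has at most $\delta\Delta(S)$ points. For $h=f_e$ it has exactly $\Delta(S+e)$.

If an entry in row $k$ of $\Lambda$ is replaced and $k>N-|S|$, the new tuple omits a variable and the generic fiber is empty. If $k\le N-|S|$, the equations other than $\lambda_k$ leave at most $\delta\Delta(S)$ choices of $z$. The equation $\lambda_k$ is linear in the released entry and the generic fiber is finite, so each choice extends in at most one way.

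Apply Lemma~\ref{lem:height} with weight $2\nu\delta\rho_l(S)$ on $f_l$ and weight $2\nu\delta$ on all other entries. The entries of $\Lambda$ have height $0$. Summing over $h=z_1,\ldots,z_N$ gives \eqref{eq:A}. For \eqref{eq:B}, take $h=f_e$ and lower the weight of each $\lambda_k$ to $2\nu/\rho_e(S+e)\le2\nu\delta$.
\end{proof}

\subsection{Continuation along a Random Walk}

\begin{lemma}\label{lem:walk}
Let $g=g_S$ and let $w_0$ be uniform on the unit torus. Let $v\in\C^\nu$ be the value at $w_0$ of a given polynomial map over $\Q(i)$ of degree and bit length $\poly(\sigma)$. For all integers $L,L'\ge10$ there is a random pair $(w_*,t_*)\in\C^\nu\times\C$ with the following properties.
\begin{itemize}
\item[(1)] The point $w_*$ is admissible, $\|w_*\|\le2^{L'+1}$, $|t_*|\le2^{L+1}$, and
\[
g(w_*)=g(w_0)+(t_*-1)v .
\]
\item[(2)] If $\E\log^+\|w_*\|\le L'/100$, then each of the events $|t_*|\le2^{1-L}$ and $|t_*|\ge2^{L-1}$ has probability at least $1/3$.
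\item[(3)] The pair can be sampled to within $2^{-p}$ using $\poly(\sigma,L,L',p)$ bit operations.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof ``polynomial'' means polynomial in $\sigma,L,L'$.

Let $J$ be the Jacobian determinant of $g$. It is a nonzero integer polynomial, and it and its derivatives can be evaluated in polynomial time. Choose a polynomial bound $A_0\ge1$ such that $|J(w)|\le2^{A_0}$ whenever $\|w\|\le2^{L'+1}$, and put $L''=100A_0+1$. We represent a solution $(w,t)$ of $g(w)=g(w_0)+(t-1)v$ by
\[
\phi=(\phi_1,\phi_2,\phi_3,\phi_4)=\big(2^{-L'}w,\ 2^{-L''}/J(w),\ 2^{-L}t,\ 2^{-L}/t\big).
\]
This vector satisfies the square system $G(\phi)=\ell(t)$, where
\begin{align*}
G(\phi)&=\big(g(2^{L'}\phi_1),\ \phi_2J(2^{L'}\phi_1),\ \phi_3,\ \phi_3\phi_4\big),\\
\ell(t)&=\big(g(w_0)+(t-1)v,\ 2^{-L''},\ 2^{-L}t,\ 2^{-2L}\big).
\end{align*}

\emph{Step 1: Newton's method.}
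On the set $\|\phi\|\le3$, the map $G$ and its first two derivatives are bounded by $2^{\poly}$. Its Jacobian determinant is $2^{\nu L'}J^2\phi_3$. If also $\|G(\phi)-\ell(t)\|\le2^{-L''-2L-1}$, then $|J|\ge2^{-L''}/6$ and $|\phi_3|\ge2^{-2L}/6$. So the inverse of the Jacobian matrix is bounded by $2^{\poly}$ as well. The Newton--Kantorovich theorem therefore gives a polynomial bound $A$ with the following property.

\begin{quote}
(N) If $\|\phi\|\le2$ and $\|G(\phi)-\ell(t)\|=\eta\le2^{-A}$, then Newton's iteration from $\phi$ converges quadratically, and uniformly in $(\phi,t)$, to a solution of $G=\ell(t)$. This solution is within $2^{A/4}\eta$ of $\phi$, and it is the only one within $2^{-A/2}$.
\end{quote}

We enlarge $A$ so that $\|\ell'\|\le2^A$, and so that $\|G(\phi)-\ell(t)\|\le2^A$ whenever $\|\phi\|\le2$ and $|t|\le2^{L+1}$.

For a solution $(\phi,t)$ with $\|\phi\|<2$, let its \emph{radius} $r$ be the radius of the largest open disc about $t$ on which the local solution branch extends holomorphically with norm less than $2$. The disc cannot contain $0$, so $r\le|t|$. If $\|\phi\|\le1$, then (N) applied with the fixed starting point $\phi$ gives
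\begin{equation}\label{eq:rmin}
r\ge2^{-2A}.
\end{equation}

\emph{Step 2: estimating the radius.}
Let $\|\phi\|\le1$, and write the branch at $t+\tau$ as $\sum_jc_j\tau^j$. The coefficients $c_0,\ldots,c_{3A}$ can be computed to any polynomial number of bits in polynomial time. To do so, evaluate the branch by (N) at equally spaced points of the circle $|\tau|=2^{-2A-1}$ and take a discrete Fourier transform. By \eqref{eq:rmin} and Cauchy's estimates, the error decays geometrically in the number of points.

Let $\hat r\le2^L$ be the largest integer power of two for which the computed coefficients satisfy $\|c_j\|\hat r^j\le5/2$ for $1\le j\le3A$. Use enough precision that the error in each tested quantity is below $1/2$. Cauchy's estimates give $\|c_j\|r^j\le2$, so $\hat r\ge r/2$. Moreover, the true coefficients satisfy $\|c_j\|\hat r^j\le3$ for $1\le j\le3A$.

Put $\pi(\tau)=\sum_{j\le3A}c_j\tau^j$. Then $\|\pi\|\le2$ for $|\tau|\le\hat r/4$, and $\|\pi\|\le10/7$ for $|\tau|\le\hat r/8$. The residual $G(\pi(\tau))-\ell(t+\tau)$ vanishes to order greater than $3A$ at $0$ and is at most $2^A$ on the first disc. By Schwarz's lemma it is at most $2^{-2A}$ on the second. There (N) corrects $\pi$ to a holomorphic solution of norm less than $2$, which equals $\phi$ at $\tau=0$. Hence $r\ge\hat r/8$.

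We have thus computed a \emph{step length} $\hat r/16\in[r/32,r/2]$. Starting from $\pi$, we can evaluate the branch at that distance to any precision.

\emph{Step 3: the walk.}
Start at $w=w_0$, $t=1$. Before each step make an approximate comparison that always stops the walk if $\|\phi\|>1$ and never stops it if $\|\phi\|<1/2$. If the walk continues, move $t$ by the step length in a uniformly random direction and follow the branch. Stop in any case after $2^{40}A^2$ steps. Let $(w_*,t_*)$ be the final point.

This defines an exact process on the solution curve. The algorithm draws the digits of $w_0$ and of the directions as it needs them, and it refines the current point by (N). Rounding errors therefore do not accumulate, and (3) follows.

Each step length and each decision to stop is determined by the past. For a polynomial $Q$, the function $\log|Q|$ is subharmonic along a branch, so its expectation cannot decrease in a step. Since $w_0$ is admissible, so is $w_*$. Every step ends with $\|\phi\|<2$. This proves (1).

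\emph{Step 4: the step limit is rarely reached.}
Consider a branch on its maximal disc $\Omega$, of radius $r$. We claim that there is a boundary point $t^\circ$ such that the radius at each $t'\in\Omega$ is at most $|t'-t^\circ|$.

If not, every boundary point lies in an open disc centered in $\Omega$ on which the branch extends with norm less than $2$. When two such discs overlap, their intersection is connected and meets $\Omega$, so the extensions agree. The branch then extends to a larger disc, a contradiction.

Let $r_j$ be the radius after $j$ steps. The claim gives
\[
\log r_{j+1}\le\log r_j+\xi_{j+1},\qquad\xi_{j+1}=\log|1-\alpha\omega|,
\]
where $\alpha\in[1/32,1/2]$ is determined by the past and $\omega$ is uniform on the unit circle. Given the past, $\xi_{j+1}$ has mean $0$, absolute value at most $1$ and variance at least $\alpha^2/2\ge2^{-11}$. So $\Xi_j=\xi_1+\cdots+\xi_j$ is a martingale. Since $r_0\le1$, inequality \eqref{eq:rmin} shows that $\Xi_j\ge-2A$ whenever the walk continues after step $j$.

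Stop the martingale when the walk ends or when $\Xi_j\ge600A$, whichever comes first. Its final value lies in $[-3A,601A]$. Since its mean is $0$, it reaches $600A$ with probability less than $1/200$. By the variance bound, its expected duration is at most $2^{11}(601A)^2<2^{40}A^2/200$. Hence the walk reaches the step limit with probability at most $0.01$.

\emph{Step 5: where the walk ends.}
If the walk stops before the limit, some coordinate of $\phi$ has modulus at least $1/2$. Under the hypothesis of (2), this happens for $\phi_1$ with probability at most $0.02$, by Markov's inequality. By admissibility, the nonnegative variable $A_0-\log|J(w_*)|$ has mean at most $A_0$. So it happens for $\phi_2$ with probability at most $0.01$. The two events in (2) therefore have total probability at least $0.96$.

The discs avoid $0$, so $\log|t|$ is a martingale. Thus $\log|t_*|$ has mean $0$ and lies in $[-L-1,L+1]$. Each of the two events then has probability at most $(L+1)/(2L)\le0.55$. So each has probability at least $0.41$.
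\end{proof}

\subsection{Measuring Stiffness}

Put $\Gamma'=40\Gamma^2$.

\begin{lemma}\label{lem:test}
Let $T$ be $R$-good, let $e\notin T$, and let $1\le\kappa\le R$, where $\kappa$ and $R$ are integers. There is a procedure $\mathrm{Test}(T,e,\kappa)$ with running time $\poly(\sigma,R,\log(1/\eta))$ and error probability at most $\eta$ that answers \emph{soft} if $\rho_e(T+e)\le\kappa$ and \emph{stiff} if $\rho_e(T+e)\ge\Gamma'\kappa$.
\end{lemma}

\begin{proof}
Write $\rho=\rho_e(T+e)$ and $j=N-|T|\ge1$. Lemma~\ref{lem:degree}(i) gives $1/\rho\le\delta$ and
\begin{equation}\label{eq:add}
\rho_l(T+e)\le\frac{\delta\,\Delta(T-l)}{\Delta(T+e)}=\delta\,\rho_l(T)\,\rho\qquad(l\in T).
\end{equation}

Run the walk of Lemma~\ref{lem:walk} for $g_T$, with $v$ the unit vector belonging to $\lambda_j$. The matrix $\Lambda$, the $f_l$ with $l\in T$ and the $\lambda_k$ with $k<j$ keep their initial values. So these $f_l$ and $\lambda_k$ have height at most $b$ at $w_*$. If $L\ge20b$, then also $\hgt\lambda_j\le2L$.

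Now apply \eqref{eq:A} to $T$, \eqref{eq:B} to $T$, and \eqref{eq:A} with \eqref{eq:add} to $T+e$. We obtain an explicit integer $U=\poly(N,\delta,b,R)\ge b$, independent of $L$ and $L'$, such that
\begin{align}
\E\log^+\|z\|&\le U+2\Gamma L,\label{eq:t1}\\
\hgt f_e&\le U+2\Gamma L/\rho,\label{eq:t2}\\
\E\log^+\|z\|&\le U+\Gamma\kappa\hgt f_e\qquad\text{if }\rho\le\kappa.\label{eq:t3}
\end{align}

Choose $L=20\Gamma RU$ and $L'=100(U+2\Gamma L)$. By \eqref{eq:t1} and Lemma~\ref{lem:walk}(2), we have $|t_*|\ge2^{L-1}$ with probability at least $1/3$. In that event $N\|z\|\ge|\lambda_j|\ge2^{L-2}$. Therefore
\[
\E\log^+\|z\|\ge(L-2-b)/3\ge L/4 .
\]
If $\rho\le\kappa$, then \eqref{eq:t3} gives $\hgt f_e\ge L/(5\Gamma\kappa)$. If $\rho\ge\Gamma'\kappa$, then \eqref{eq:t2} gives $\hgt f_e\le L/(10\Gamma\kappa)$.

These two bounds differ by at least $1$, and $0\le\log^+|f_e(w_*)|\le b+\delta(L'+1)$. By Hoeffding's inequality, the average over polynomially many independent walks distinguishes the two cases.
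\end{proof}

\subsection{Proof of Main Theorem and Corollary~\ref{cor:other}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm first selects a subsystem and then solves it.

\smallskip\noindent\textbf{(1) Selecting the subsystem.}
Put
\[
\kappa_1=NK,\qquad\kappa_2=4\Gamma'\kappa_1,\qquad R_0=\Gamma'\kappa_2,\qquad R=N\delta R_0^2 .
\]
Start with $S=\emptyset$ and perform the following steps.
\begin{enumerate}
\item While some $l\in S$ has $\mathrm{Test}(S-l,l,\kappa_2)=\emph{stiff}$, delete one such $l$.
\item If some $e\notin S$ has $\mathrm{Test}(S,e,\kappa_1)=\emph{soft}$, add one such $e$ and return to step 1. Otherwise stop.
\end{enumerate}
Suppose for now that no test errs.

We first check that all tests are applied to $R$-good sets. This is trivial at the start. When step 1 ends, every element has been declared soft, so $S$ is $R_0$-good. An added element has stiffness less than $\Gamma'\kappa_1\le R_0$, so by \eqref{eq:add} the enlarged set is $\delta R_0^2$-good. By Lemma~\ref{lem:degree}(ii), all its subsets are $R$-good. This covers every test up to the next addition.

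Next consider the potential
\[
\Phi(S)=\Delta(S)\,(2\Gamma'\kappa_1)^{|S|}.
\]
An added element has stiffness less than $\Gamma'\kappa_1$, and a deleted element has stiffness greater than $4\Gamma'\kappa_1$. Either change at least doubles $\Phi$. Since $1\le\Phi\le(2\delta\Gamma'\kappa_1)^M$, there are at most $M\log(2\delta\Gamma'\kappa_1)$ changes. We abort if this number is exceeded. Only polynomially many tests are made, so we can choose $\eta$ to make the probability of any error at most $1/8$.

At termination $S$ is $R_0$-good, and $\rho_e(S+e)>NK$ for every $e\notin S$. By Lemma~\ref{lem:degree}(ii),
\[
\rho_e(S')>K\qquad\text{whenever }e\notin S\text{ and }S+e\subseteq S'.
\]
Taking $S'=[M]$ proves (b). Adding the missing equations one at a time gives
\[
1\le\Delta([M])\le\Delta(S)\,K^{-(M-|S|)} .
\]
Together with $\Delta(S)\le\delta^M$, this proves (a).

\smallskip\noindent\textbf{(2) Solving the subsystem.}
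Run the walk of Lemma~\ref{lem:walk} for $g_S$ from $w_0=(z_0,\Lambda_0)$. Let $v$ have entry $f_e(z_0)-y_e$ for each $e\in S$, and entry $0$ elsewhere. Then
\[
f_e(z_*)-y_e=t_*\big(f_e(z_0)-y_e\big)\qquad(e\in S).
\]
Choose $L=O(\sigma)$ so that the right side is at most $\varepsilon/2$ in absolute value whenever $|t_*|\le2^{1-L}$.

We have $\hgt f_e=O(\sigma)$ for $e\in S$, and $\hgt\lambda_k\le b$ for $k\le N-|S|$. So \eqref{eq:A} bounds $\E\log^+\|w_*\|$ by $\poly(\sigma,R_0)$, independently of $L'$. Take $L'$ to be $100$ times this bound. By Lemma~\ref{lem:walk}(2), all residuals are at most $\varepsilon/2$ with probability at least $1/3$.

Since $\|z_*\|\le2^{L'+1}$, rounding $z_*$ to polynomially many bits changes the residuals by at most $\varepsilon/2$. The rounded point can be checked exactly. Six independent attempts all fail with probability less than $1/8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
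In (i) the constraints are the quadratics $\sum_k(p_{ik}-p_{jk})^2$ for $ij\in E$. In (ii) they are entries of a product of two matrices of inner dimension $r$. In both cases, independence in the matroid is algebraic independence, by the Jacobian criterion. Apply Theorem~\ref{thm:main} with $\delta=2$.

For (iii), first choose $r$ independent rows of the Jacobian at a random point, and apply the theorem to those equations. Any $r+1$ of the polynomials satisfy a nonzero algebraic relation, which generic targets violate.
\end{proof}

\section{Dictionary Learning Algorithm and its Optimality}

\subsection{The Algorithm}

\begin{proof}[Proof of Corollary~\ref{cor:dict}]
Discard isolated vertices, so that $n\le ms$ and $N=nd+ms\le(d+1)ms$. Apply Theorem~\ref{thm:main} to the entries of $D\Theta$.

Each equation in the definition of $\Delta(S)$ has degree at most one in $D$ and degree at most one in $\Theta$. By the bihomogeneous B\'ezout bound, $N$ such equations have at most $\binom N{ms}$ isolated solutions. Hence
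\[
\Delta(S)\le\binom{N}{ms}\le(3d+3)^{ms},
\]
and Theorem~\ref{thm:main}(a) gives the stated count.
\end{proof}

The corollary remains useful when $d$ and $s$ grow. Fix $\eta>0$ and take $K=\lceil(3d+3)^{1/\eta}\rceil$. At most $\eta ms$ entries are missed, and each can be corrected by a multiple of a unit vector. After appending the $d$ unit vectors to $D$, we represent \emph{every} data point to accuracy $\varepsilon$, with average sparsity at most $(1+\eta)s$, in polynomial time.

\subsection{The Lower Bound}

The construction uses incidences to square the distance between two atoms repeatedly, and then forbids these atoms to coincide.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ue_1,\ldots,\ue_4$ be the unit vectors of $\C^4$. We regard nonzero atoms as points of $\PP^3$ and let $\dist$ be the sine of the angle. A \emph{plane} is a three-dimensional subspace. All implied constants are absolute.

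\smallskip\noindent\textbf{(1) Constructing one block.}
Begin with vertices $a_1,\ldots,a_4$. For each $i$, take three copies of the hyperedge $\{a_j:j\ne i\}$, with data points $\ue_j$, $j\ne i$.

Every further vertex is \emph{attached} by three hyperedges. We write $(a,a';\ue_j)$ for the hyperedge formed by $a$, $a'$ and the new vertex, with data point $\ue_j$.

Put $p=a_1$ and $q=a_2$, and attach
\begin{align*}
p'&\text{ by }(a_2,a_3;\ue_1),\ (a_2,a_4;\ue_1),\ (a_3,a_4;\ue_1),\\
q'&\text{ by }(a_1,a_3;\ue_2),\ (a_1,a_4;\ue_2),\ (a_3,a_4;\ue_2).
\end{align*}
Now perform $k\ge1$ rounds. In each round attach
\begin{align*}
u&\text{ by }(p,q;\ue_3),\ (p,q';\ue_4),\ (p',a_3;\ue_4),\\
u'&\text{ by }(p,q;\ue_3),\ (p,q';\ue_4),\ (u,a_3;\ue_4).
\end{align*}
Attach $v,v'$ in the same way, with the roles of $(p,p')$ and $(q,q')$ exchanged. Then rename $(u,u',v,v')$ as $(p,p',q,q')$. After the last round attach
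\[
w\text{ by }(a_1,a_3;\ue_4),\ (a_2,a_3;\ue_4),\ (p,p';\ue_2).
\]
The block has $4k+7$ vertices and $12k+21$ hyperedges.

\smallskip\noindent\textbf{(2) The block is minimally rigid.}
The count $(d-s)m=(d-1)n$ holds. The initial hypergraph is independent: generic data span four generic planes, and their triple intersections serve as atoms.

In each attachment, the three pairs of old vertices are distinct and no vertex lies in all three. So for generic atoms, the three planes spanned by the new hyperedges meet only in the new atom. Consequently $\C^4$ maps onto the direct sum of its quotients by these planes. This says that the twelve new equations have a Jacobian of rank twelve with respect to the new atom and the nine new coefficients. The old equations do not involve these unknowns, so independence is preserved.

\smallskip\noindent\textbf{(3) Distances are squared.}
Suppose a dictionary fits every data point of the block to within $\varepsilon_0$. Move each data point by at most $\varepsilon_0$ so that the fit is exact. The initial data then determine the four initial planes. Hence each $a_i$ is nonzero and within $O(\varepsilon_0)$ of $\ue_i$.

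Consider a hyperedge $(a,a';\ue_j)$ with moved data point $x$, where $a$ and $a'$ are close to two distinct unit vectors other than $\ue_j$. Then $x\notin\spn(a,a')$. So the new atom is nonzero and lies in the plane $\spn(a,a',x)$, which is close to a coordinate plane. If the three planes $\Pi_1,\Pi_2,\Pi_3$ of an attachment are close to three distinct coordinate planes, then the new atom $c$ satisfies
\begin{equation}\label{eq:trans}
\dist(c,c')=O\big(\max_i\dist(c',\Pi_i)\big)\qquad\text{for every point }c'.
\end{equation}
In particular, $p'$ and $q'$ start within $O(\varepsilon_0)$ of $\ue_1$ and $\ue_2$.

Consider a round in which $p,p'$ are close to $\ue_1$ and $q,q'$ are close to $\ue_2$. Put
\[
\gamma=\max\big(\dist(p,p'),\dist(q,q')\big).
\]
Scale $p$ and $q$ to be close to $\ue_1$ and $\ue_2$ as vectors, and scale $q'$ so that $q'=q+O(\gamma)$.

The point $p$ lies on the first two planes of $u$, and within $\gamma$ of the third. By \eqref{eq:trans} we may scale $u$ so that $u=p+\xi$ with $\xi=O(\gamma)$. The vector $\xi$ also lies in the first two planes. Let $x$ and $x'$ be their data points, which are close to $\ue_3$ and $\ue_4$. Then
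\[
\xi=\alpha p+\beta q+\mu x=\alpha'p+\beta'q'+\mu'x',
\]
with all six coefficients $O(\gamma)$. Subtracting gives
\[
(\alpha-\alpha')p+(\beta-\beta')q+\mu x-\mu'x'=O(\gamma^2).
\]
Since $p,q,x,x'$ is close to the standard basis, $\mu$ and $\mu'$ are $O(\gamma^2)$. So $u$ is within $O(\gamma^2)$ of both $\spn(p,q)$ and $\spn(p,q')$.

These two subspaces lie in the first two planes of $u'$, and $u$ lies on the third. By \eqref{eq:trans}, $\dist(u,u')=O(\gamma^2)$. Symmetrically, $\dist(v,v')=O(\gamma^2)$.

Let $\gamma_j$ be the value of $\gamma$ after $j$ rounds. We have shown that $\gamma_0=O(\varepsilon_0)$, that $\gamma_{j+1}=O(\gamma_j^2)$, and that the four current points move by $O(\gamma_j)$ in round $j+1$. For small $\varepsilon_0$ the total movement is $O(\varepsilon_0)$. So the closeness assumptions persist by induction, and $\gamma_k\le2^{-2^k}$.

\smallskip\noindent\textbf{(4) The last two atoms are distinct.}
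The first two hyperedges of $w$ force $w$ to be nonzero and within $O(\varepsilon_0)$ of $\spn(\ue_3,\ue_4)$. Suppose $p$ and $p'$ were proportional. Then the third data point, which is close to $\ue_2$, would lie in $\spn(p,w)$. But every unit vector of that subspace has second coordinate $O(\varepsilon_0)$. Hence
\[
0<\dist(p,p')\le2^{-2^k}.
\]
Two non-proportional vectors over $\Q(i)$, each written with at most $K$ bits, are at distance at least $2^{-O(K)}$. This is a contradiction for a suitable $k=\lceil\log K\rceil+O(1)$.

So every dictionary with at most $K$ bits per atom misses a data point of the block. The disjoint union of $\ell$ blocks is minimally rigid and has $\Theta(\ell\log K)$ hyperedges, which proves the theorem.
\end{proof}

With $\varepsilon_0/2$ in place of $\varepsilon_0$, the conclusion holds for all data in a neighborhood of $X$. So the obstruction also occurs for generic data.

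\section{Conclusion}

Algebraic independence, the property that rigidity theory sets out to characterize, is enough to solve almost all of a constraint system of bounded degree in polynomial time. For Fitted Dictionary Learning in fixed dimension, the fraction of unfitted points is $O(1/\log m)$, and in dimension four this order is the best possible for dictionaries written in binary.

Our solutions are complex, and our guarantee bounds the residuals. We make no claim about real solutions, or about recovering a particular hidden dictionary. The lower bound uses sparsity three and does not cover the following cases.

\begin{question}
Can all of the constraints be solved in polynomial time for independent hypergraphs of sparsity two, or for minimally rigid bar-joint frameworks in the plane?
\end{question}

\begin{thebibliography}{99}\small

\bibitem{AGR} M. Aldi, S. Gharibian and D. Rudolph, \emph{An unholy trinity: TFNP, polynomial systems, and the quantum satisfiability problem}, arXiv:2412.19623.

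\bibitem{BP} C. Beltr\'an and L. M. Pardo, \emph{Smale's 17th problem: average polynomial time to compute affine and projective solutions}, J. Amer. Math. Soc. 22 (2009).

\bibitem{BG} E. Bombieri and W. Gubler, \emph{Heights in Diophantine Geometry}, Cambridge University Press, 2006.

\bibitem{BC} P. B\"urgisser and F. Cucker, \emph{On a problem posed by Steve Smale}, Ann. of Math. 174 (2011).

\bibitem{BCL} P. B\"urgisser, F. Cucker and P. Lairez, \emph{Rigid continuation paths II. Structured polynomial systems}, arXiv:2010.10997.

\bibitem{Car} T. K. Carne, \emph{Brownian motion and Nevanlinna theory}, Proc. London Math. Soc. 52 (1986).

\bibitem{GLS} M. Giusti, G. Lecerf and B. Salvy, \emph{A Gr\"obner free alternative for polynomial system solving}, J. Complexity 17 (2001).

\bibitem{Hab} P. Habegger, \emph{Quasi-equivalence of heights and Runge's theorem}, in Number Theory: Diophantine Problems, Uniform Distribution and Applications, Springer, 2017.

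\bibitem{HS} M. W. Hirsch and S. Smale, \emph{On algorithms for solving $f(x)=0$}, Comm. Pure Appl. Math. 32 (1979).

\bibitem{HLS} C. M. Hoffmann, A. Lomonosov and M. Sitharam, \emph{Decomposition plans for geometric constraint systems, Part I}, J. Symbolic Comput. 31 (2001).

\bibitem{Lai} P. Lairez, \emph{A deterministic algorithm to compute approximate roots of polynomial systems in polynomial average time}, Found. Comput. Math. 17 (2017).

\bibitem{Laz} R. Lazarsfeld, \emph{Positivity in Algebraic Geometry I}, Springer, 2004.

\bibitem{LX} B. Lehmann and J. Xiao, \emph{Correspondences between convex geometry and complex geometry}, \'Epijournal G\'eom. Alg\'ebrique 1 (2017).

\bibitem{Mul} M. E. Muller, \emph{Some continuous Monte Carlo methods for the Dirichlet problem}, Ann. Math. Statist. 27 (1956).

\bibitem{OP} J. C. Owen and S. C. Power, \emph{Generic 3-connected planar constraint systems are not soluble by radicals}, arXiv:math/0311037.

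\bibitem{SS} M. Shub and S. Smale, \emph{Computational complexity. On the geometry of polynomials and a theory of cost I}, Ann. Sci. \'Ecole Norm. Sup. 18 (1985).

\bibitem{STW} M. Sitharam, M. Tarifi and M. Wang, \emph{An incidence geometry approach to dictionary learning}, arXiv:1402.7344.

\bibitem{STW2} M. Sitharam, M. Tarifi and M. Wang, \emph{Combinatorial rigidity of incidence systems and application to dictionary learning}, arXiv:1603.04109.

\bibitem{TVV} S. Telen, M. Van Barel and J. Verschelde, \emph{A robust numerical path tracking algorithm for polynomial homotopy continuation}, SIAM J. Sci. Comput. 42 (2020).

\bibitem{Til} A. M. Tillmann, \emph{On the computational intractability of exact and approximate dictionary learning}, arXiv:1405.6664.

\end{thebibliography}

\end{document}
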